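# Learning Near-Optimal Decision Trees with Stochastic Linear Classifiers in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Jurgenson and Mansour (2018) showed how to optimize one node of a decision tree whose splits are stochastic linear classifiers. We show how to optimize the whole tree. For every distribution on labeled unit vectors in $\mathbb R^d$, our algorithm returns a stochastic linear tree whose error is within $\epsilon$ of the best such tree of depth $D$. The returned tree has depth at most $H=D\,(\epsilon^{-1}\log 2D)^{O(1)}$, and the running time is $\mathrm{poly}(d)\,2^{H}$. For fixed $\epsilon$, this is almost polynomial in the size $2^D$ of a complete tree, and the exponent is optimal up to logarithmic factors. With other parameters, the algorithm returns a tree of depth at most $D$ in time quasi-polynomial in $2^D$, again for fixed $\epsilon$. No weak learning, margin or noise assumption is made.

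## 1. Introduction

Decision trees with linear splits are expressive, but even a single optimal split is hard to find. Jurgenson and Mansour (2018) removed this obstacle by randomizing the split: a node with weight vector $w$ sends a unit vector $x$ to one child with probability $(1+w\cdot x)/2$, and otherwise to the other. They minimize the Gini index of such a node efficiently, and they apply the boosting analysis of Kearns and Mansour (1999) to the greedily grown tree.

The purpose of a tree is to fit data that one hyperplane cannot fit, and there the boosting analysis gives no guarantee. Its weak hypothesis assumption says that every mixture of the signed examples $(2y-1)x$ has norm at least $2\gamma$. This is linear separability with margin $2\gamma$.

Without the assumption, greedy growth can fail badly. Let $u_1,u_2$ be random signs, let $2y-1=u_1u_2$, and let $x$ be the unit vector in direction $(u_1,u_2,\lambda u_1u_2)$ for a small $\lambda>0$. A tree of constant depth has error $0.01$. The greedy splits lie in the span of the class means, so they all use the third coordinate, and they need depth $\Omega(\lambda^{-2})$. We therefore ask whether one can efficiently find a tree that competes with the *best* stochastic linear tree.

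**Our Contributions:** We give one search algorithm with the following guarantees, for every distribution on labeled unit vectors.

1. It matches the best tree of depth $D$ to within $\epsilon$, using a tree of depth at most $H=D(\epsilon^{-1}\log 2D)^{O(1)}$, in time $\mathrm{poly}(d)2^H$ (Theorem 6.1). For fixed $\epsilon$ and $s=2^D$, the time is $\mathrm{poly}(d)\,s^{(\log\log s)^{O(1)}}$. Any algorithm that writes down such a tree needs time $s^{\Omega(1)}$ (Appendix D).
2. It can keep the depth at most $D$, in time $\mathrm{poly}(d)\exp(O(D^2\epsilon^{-2}\log^2(2D/\epsilon)))$ (Theorem 5.1).
3. It also competes with soft trees whose splits are logistic with weights of norm at most $\beta$. The bounds are those of item 1, with $D$ replaced by $D\lceil1+\beta\rceil^2$ (Theorem 6.2).

These bounds are exponential in a power of $1/\epsilon$, and the competing trees are limited in depth rather than in number of nodes. We do not claim that the algorithm is practical.

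For fixed $\epsilon$, one split can be described accurately enough with about $D$ bits, relative to the examples reaching its node. This gives about $D^2$ bits per path, and hence item 2. Item 1 requires polylogarithmically many bits per split, which is too few to copy the splits one at a time. Instead, we decompose each split by the scale of variation of the data. The component at scale $j$ lies in a subspace of dimension about $2^j$ and typically biases the outcome by only $2^{-j/2}$. So $2^j$ such outcomes can be guessed and then corrected together, by rejection sampling with a few directions from that subspace.

Sections 2 and 3 cover earlier work and the model. Section 4 gives the algorithm. Section 5 treats a single classifier and proves item 2. Section 6 proves the main theorem, and Section 7 concludes.

## 2. Related Work

A learner is *proper* here if it outputs a tree with the same kind of nodes as the target. For axis-aligned trees of size $s$ on the cube, Ehrenfeucht and Haussler (1989) give a noiseless proper learner running in time $d^{O(\log s)}$. Blanc et al. (2022) obtain time $\mathrm{poly}(d)s^{O(\log\log s)}$ for fixed accuracy, using membership queries and the uniform distribution. Distribution-free proper learning is hard under standard assumptions (Alekhnovich et al., 2008; Koch et al., 2023). This does not conflict with our result, since a stochastic linear tree needs depth $\Omega(d)$ to read one coordinate of a normalized cube. The stochastic trees of Blanc et al. (2021) are a different model, in which the random transitions ignore the input.

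Soft and oblique trees are usually fitted by local optimization (Jordan and Jacobs, 1994; Norouzi et al., 2015). The rates of Cattaneo et al. (2022) assume that each oblique split can be nearly optimized. Recent algorithms treat functions of halfspaces under Gaussian marginals (Tikhonov and Vasilyan, 2026) and polyhedra with a margin (Patel and Vempala, 2026). The kernel method of Shalev-Shwartz et al. (2011) applies to stochastic linear trees through the embedding in Appendix A, but it does not return a tree. We know of no earlier proper agnostic guarantee for this class beyond exhaustive search over a net of splits.

Several ingredients are borrowed:

- Simulating an adaptive process in blocks by rejection sampling comes from interactive compression (Barak et al., 2010; Braverman and Mao, 2015). Kasiviswanathan et al. (2011) use rejection sampling to simulate private protocols by statistical queries.
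- Lemma 5.1 combines the matrix exponentiated gradient update (Tsuda et al., 2005) with covering by mistake bounds (Zhang, 2002).
- Our acceptance test is an approximate Bernoulli factory (Keane and O'Brien, 1994) built on color coding (Alon et al., 1995).
- Principal directions are a classical choice of split (see Verma et al., 2009).

## 3. Model

The domain is the unit sphere of $\mathbb R^d$ and the labels are $\{0,1\}$, as in Jurgenson and Mansour (2018). Examples are drawn i.i.d. from an arbitrary distribution.

A *stochastic linear classifier*, or *gate*, is a vector $w$ with $\|w\|\le1$. Applying it to $x$ yields a sign $s\in\{-1,1\}$ with mean $w\cdot x$, independently at each application. A *stochastic linear tree* $T$ has a gate at each internal node, which selects the next child, and a label at each leaf.

The error $\mathrm{err}(T)=\Pr[T(x)\ne y]$ is taken over both the example and the gates. We write $\mathrm{err}_S$ for the error on a uniformly random member of a sample $S$, and $\mathrm{opt}_D$ for the least error of a tree of depth at most $D$. Throughout, $D\ge1$ and $\epsilon,\delta\in(0,1/2)$. Running time counts real arithmetic operations, including square roots and random draws.

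## 4. The Decision Tree Learning Algorithm

Fix a sample $S$. For a node $z$, let $\nu_z$ be the distribution of a uniformly random member of $S$, conditioned on reaching $z$. The algorithm has integer parameters $J<M$, a budget $B$ and a depth limit $H\le B$. It starts at the root with budget $B$ and empty lists $E_1,\dots,E_J$.

**Algorithm** `Grow`$(z,b)$**:** If no example can reach $z$, return a leaf. Otherwise:

1. *Principal directions.* Inherit the lists from the calling node. For each $j$, while some unit vector $e\perp E_j$ has $\mathbb E_{\nu_z}(e\cdot x)^2>2^{-j}$, append it to $E_j$. Symmetric Gaussian elimination finds such a vector when one exists.
2. *Pool.* Draw $M$ independent points from $\nu_z$. The *dictionary* consists of this pool and the first $M$ vectors of each list.
3. *Moves.* A move consists of an integer $r\ge1$ and a linear combination $u$ of $k\ge0$ dictionary vectors, with coefficients in $\{i/M:i\in\mathbb Z,\ |i|\le M^2\}$. Its *cost* is $k+r$. Try every move of cost at most $b$ that respects the depth limit. To try it, place at $z$ a complete tree of depth $r$ whose gates all equal $u/\max(1,\|u\|)$, and call `Grow` at each new leaf with budget $b-k-r$.
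4. Among the resulting subtrees and the single majority leaf, return one with the least error under $\nu_z$.

**Time complexity:** There are at most $M^{8c}$ pairs consisting of a move of cost $c$ and one of its leaves. By induction on $b$, the number of calls is at most $(3M^8)^b$. The total time is $\mathrm{poly}(d,|S|)M^{O(B)}$.

**Guides:** To analyze the search, draw a hidden example $(x,y)$ uniformly from $S$. A *guide* is a randomized procedure that follows one branch of the recursion. It sees the dictionary, chooses a move, observes the $r$ signs produced by $x$, and continues until it outputs a label. It looks at a pool only to choose the move made there. A guide may know the optimal tree, since it is used only in the analysis.

The guide's *view* consists of its past coin tosses and observations. Only the signs depend on $x$ given the past, so Bayes' rule gives the following fact.

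> **(P)** Given the view on arriving at $z$, the hidden point and the $M$ pool points are independent draws from $\nu_z$.

**Lemma 4.1** *Let $T^*$ be a randomized classifier. Suppose that for every sample $S$, some guide within budget $B$ and depth $H$ errs with probability at most $\mathrm{err}_S(T^*)+\epsilon$. Then repeating* `Grow` *on $O(4^H\epsilon^{-2}\log(1/\delta))$ examples yields, with probability $1-\delta$, a tree of depth at most $H$ and error at most $\mathrm{err}(T^*)+4\epsilon$. The time is $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))M^{O(B)}$.*

The proof is in Appendix A. It remains to construct guides.

A guide that wants a gate with real coefficients in $[-M,M]$ rounds them to the grid. This moves the gate by at most $k/M$, so it changes the law of the $r$ signs by at most $rk/M$ in total variation.

## 5. Approximating a Single Stochastic Linear Classifier

Let $\mathrm{kl}(a,b)$ denote the relative entropy of a sign with mean $a$ from a sign with mean $b$.

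**Lemma 5.1** *Let $w$ and an integer $t\ge1$ be determined by the view, with $\|w\|\le1-\kappa$ for some $\kappa>0$. The guide can choose a gate $u$, a combination of at most $t$ pool points with coefficients in $[-2/\kappa,2/\kappa]$, such that*
$$\Pr[\mathrm{kl}(w\cdot x,u\cdot x)>1/t]\le t/M .$$

**Proof** For $a\in\mathbb R^d$ define
$$u(a)=\tanh(\|a\|)\,\frac{a}{\|a\|},\qquad \Phi(a)=\ln\cosh\|a\|-w\cdot a\ \ge\ \kappa\|a\|-\ln2 ,$$
with $u(0)=0$. Let $x'$ be a unit vector. Identify a plane containing $a$ and $x'$ with the matrices $\begin{pmatrix}a_1&a_2\\a_2&-a_1\end{pmatrix}$. The Golden–Thompson inequality, $\mathrm{tr}\,e^{U+V}\le\mathrm{tr}\,e^Ue^V$ for symmetric $U,V$, gives
$$\cosh\|a+\alpha x'\|\le\cosh\|a\|\,\big(\cosh\alpha+(u(a)\cdot x')\sinh\alpha\big).$$
Take $\alpha=\operatorname{artanh}(w\cdot x')-\operatorname{artanh}(u(a)\cdot x')$. This is the exponential tilt that changes the mean of a sign from $u(a)\cdot x'$ to $w\cdot x'$. Hence
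$$\Phi(a+\alpha x')\le\Phi(a)-\mathrm{kl}(w\cdot x',u(a)\cdot x').$$

Start at $a=0$, scan the pool, and make this update whenever the relative entropy exceeds $1/t$. Since $\Phi(0)=0$, there are fewer than $t$ updates, and $\|a\|\le1/\kappa$ throughout. Thus every step has $|\alpha|\le2/\kappa$.

Choose $i$ uniformly from $\{1,\dots,M\}$ and return the vector $u(a)$ held just before the $i$th point. By (P), the probability in the statement equals the probability that the $i$th point causes an update, which is at most $t/M$. ■

**Theorem 5.1** *For every distribution on labeled unit vectors, one can find with probability $1-\delta$ a stochastic linear tree of depth at most $D$ and error at most $\mathrm{opt}_D+\epsilon$, in time*
$$\mathrm{poly}(d,\log(1/\delta))\cdot\exp\big(O(D^2\epsilon^{-2}\log^2(2D/\epsilon))\big).$$

**Proof** Set $\kappa=\epsilon/D$, $\lambda=1+\ln(2/\kappa)$, $t=\lceil5\lambda D/\epsilon^2\rceil$, $M=t^3$ and $J=0$. Multiply each gate of an optimal tree by $1-\kappa$. This changes its error on any sample by at most $\epsilon$. The guide walks down this tree, replacing each gate $w$ by one application of the gate $u$ from Lemma 5.1. It uses depth $D$ and budget $D(t+1)$.

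We need the relative entropy in the reverse direction. The likelihood ratio $\rho$ of the $u$-sign to the $w$-sign is at most $2/\kappa$. On that range, comparing derivatives gives
$$\rho\ln\rho-\rho+1\le\lambda(\rho-1-\ln\rho).$$
It follows that $\mathrm{kl}(u\cdot x,w\cdot x)\le\lambda\min\{1,\mathrm{kl}(w\cdot x,u\cdot x)\}$, whose expectation is at most $2\lambda/t$.

Rounding changes the branch probability by at most $t^{-2}$. This changes the cross-entropy by at most $\lambda/t^2$ and the entropy by at most $2/t$. So each step contributes at most $5\lambda/t$.

Compare the guide's run with the run in which every sign has mean $w\cdot x$. By the chain rule, the relative entropy is at most $\epsilon^2$. Pinsker's inequality and Lemma 4.1 finish the proof, after rescaling $\epsilon$. ■

## 6. Approximately Minimizing the Error in Almost Polynomial Time

**Theorem 6.1** *There is a bound $H=D(\epsilon^{-1}\log 2D)^{O(1)}$ for which the following holds. For every distribution on labeled unit vectors, one can find with probability $1-\delta$ a stochastic linear tree of depth at most $H$ and error at most $\mathrm{opt}_D+\epsilon$, in time $\mathrm{poly}(d,\log(1/\delta))\,2^{H}$.*

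**Parameters:** Let $C$ be a large absolute constant, and let $L\ge2$ be the least integer with $2^L\ge D(L/\epsilon)^C$. Then $L=O(\log(2D/\epsilon))$ and $2^L\le2D(L/\epsilon)^C$. Put
$$J=L-1,\quad R=20L,\quad M=2^R,\quad \eta=\frac1{4L},\quad \theta=\frac1{C_0L^3},\quad B=\lceil2^L(L/\epsilon)^{C_1}\rceil .$$
The constant $C_0$ is fixed in Appendix C, and $C_1$ at the end of the proof. Neither depends on $C$, and neither do the exponents written $(L/\epsilon)^{O(1)}$ below. We may therefore assume $B\le4^L$.

Fix an optimal tree $T^*$ and a sample $S$. We construct a guide with budget $B$.

### 6.1. Weak gates and their scales

We first replace $T^*$ by a program that accesses $x$ in two ways.

- A *request* is a vector $w$ with $\|w\|\le\theta/L$. It is answered by a sign with mean $w\cdot x$, and it costs $1$.
- In an *anchor step*, the program names a spherical cap $\Gamma$ and an integer $r$. A supplier returns a sample point $a\in\Gamma$, and the gate $a$ is applied $r$ times. The step costs $r+1$. The supplier may refuse only if $x\notin\Gamma$, and a refusal halts the program with output $0$.

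**Lemma 6.1** *There is a randomized program $\mathcal P$ whose cost is at most $n=D(L/\epsilon)^{O(1)}$, whatever answers it receives. For every $(x,y)\in S$ and every supplier, it errs with probability at most $\Pr[T^*(x)\ne y]+3\epsilon$.*

The proof is in Appendix B. We may assume $n\le\epsilon^22^L$.

The guide performs an anchor step in one move, using any pool point in $\Gamma$. If there is none, it makes the trivial move $u=0$, $r=1$ and reports a refusal. By (P), this happens while $x\in\Gamma$ with probability at most $\max_p p(1-p)^M\le1/M$.

To handle requests, let $\Pi_j$ be the orthogonal projection onto the span of the current list $E_j$, with $\Pi_0=0$ and $\Pi_L=I$. The *scale $c$ component* of a request $w$ is
$$v_c=L(\Pi_c-\Pi_{c-1})w,\qquad c=1,\dots,L.$$
The average of these components is $w$, and each has norm at most $\theta$.

**Lemma 6.2** *(a) If the request $w$ is determined by the view, then $\mathbb E[(v_c\cdot x)^2\mid\text{view}]\le6\cdot2^{-c}\theta^2$.*

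*(b) With probability at least $1-\epsilon$, every list met by a guide satisfies $|E_j|\le2^jL/\epsilon$.*

**Proof** By (P) and step 1 of `Grow`, the second moment of $(I-\Pi_j)w\cdot x$ is at most $2^{-j}\|w\|^2$. This also holds for $j=0$ and $j=L$. Applying it with $j=c-1$ and $j=c$ proves (a).

Each vector $e$ appended to $E_j$ is determined by the view at that time, and $\mathbb E[(e\cdot x)^2\mid\text{view}]>2^{-j}$. The final list is orthonormal, so $\sum_e(e\cdot x)^2\le1$. Its expected length is therefore at most $2^j$. Markov's inequality and a union bound prove (b). ■

### 6.2. Guessing and correcting

A *segment* $A$ is a sequence of triples $(c,v,s)$, each recording a scale, a component and a sign. With sums and products over the triples of scale $c$, define
$$Z_c=\sum s\,v\cdot x,\qquad Q_c=\sum(v\cdot x)^2,\qquad \sigma_c=\sqrt{Z_c^2+Q_c},$$
$$W_c=\prod(1+s\,v\cdot x),\qquad G_c=\Big\|\sum sv\Big\|^2+\sum\|v\|^2 .$$
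Here $W_c$ is the likelihood ratio of correctly biased signs to fair ones. The quantity $\sigma_c$ is a norm of the sequence of numbers $s\,v\cdot x$, so it is subadditive under concatenation.

**Procedure** `Run`$(0)$**:** Advance $\mathcal P$ to its next request $w$, performing any anchor steps on the way. If $\mathcal P$ has halted, use a *dummy* request $w=0$. Choose $c$ uniformly from $\{1,\dots,L\}$, answer the request with a fair sign $s$, and return $(c,v_c,s)$.

**Procedure** `Run`$(j)$**, for $1\le j\le J$:**

1. Save the state of $\mathcal P$, and let $A$ be the output of `Run`$(j-1)$.
2. If `Check`$_j(A)$ returns *go*, call `Run`$(j-1)$ again and append its output to $A$. In either case, call the resulting $A$ a *level $j$ proposal*.
3. If `Test`$_j(A)$ accepts, return $A$. Otherwise restore the saved state and go to step 1.

The guide calls `Run`$(J)$ repeatedly until $\mathcal P$ has halted, and outputs the label of $\mathcal P$. Restoring a state does not undo any move: the guide only goes down the tree, and the lists only grow. A level $j$ proposal has length at most $2^j$.

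The procedure `Check`$_j$ takes, for each $c\in\{j,\dots,J\}$, $4R$ independent uniformly random subsets of the scale $c$ triples. For each subset it forms $g=2\sum sv$ and estimates $g\cdot x$. It returns *stop* if some estimate exceeds $2\theta$ in absolute value, and *go* otherwise. Over the choice of a subset, $\mathbb E(g\cdot x)^2=\sigma_c^2$.

Appendix C gives the implementations and proves the next lemma.

**Lemma 6.3** *Suppose that $A$ has length at most $2^j$ and that the lists satisfy the bound of Lemma 6.2(b). Both procedures can be implemented, each with at least one move, so that the following hold.*

*(a) Except with probability $2^{-10L}$ given the view, all estimates in* `Check`$_j(A)$ *are within $\theta$, and it returns go only if $\sigma_c\le8\theta$ for all $j\le c\le J$.*

*(b) For every $x$ with $\sigma_j\le10L\theta$, we have $|W_j-1|\le\eta$, and* `Test`$_j(A)$ *accepts with probability within $2^{-10L}$ of $W_j/(1+\eta)$.*

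*(c) For every $x$, the expected cost of either procedure is at most $(L/\epsilon)^{O(1)}\big(2^j+\theta^{-2}\sum_{c=j}^JG_c\big)$.*

### 6.3. A reference run

Call checks, tests and anchor steps *operations*. In the *real run*, we let the guide finish each operation regardless of the budget. Between operations, it quits if its cost exceeds $B$ or a list violates the bound of Lemma 6.2(b). The actual guide stops before exceeding $B$. It can differ from the real run only when that run quits, and we count quitting as an error.

The real run has at most $B+1$ operations. It has at most $B+2$ requests, since consecutive requests are separated by an operation.

Couple each test with an exact coin of probability $W_j/(1+\eta)$. A *fault* is any of the following:

- a check that violates Lemma 6.3(a);
- a test that disagrees with its exact coin;
- a refusal while $x\in\Gamma$.

The *reference run* agrees with the real run until the first fault or until the real run quits. From then on, including at the faulty operation, it proceeds with knowledge of $x$:

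- a check stops exactly when $\sigma_c>8\theta$ for some $j\le c\le J$;
- a test uses the exact coin;
- an anchor step uses $a=x$ if $x\in\Gamma$, and refuses otherwise;
- requests are decomposed with $\Pi_1=\dots=\Pi_L=I$.

In the reference run, a level $j$ proposal satisfies
$$\sigma_c\le(8j+2)\theta\le10L\theta\qquad(j\le c\le J).$$
Indeed, a single triple has $\sigma_c\le\sqrt2\,\theta$, and a second part is appended only to a first part with $\sigma_c\le8\theta$. So the exact coins are well defined, and every proposal is accepted with probability at least $1-2\eta$. A union bound gives
$$\Pr[\text{fault}]\le(B+1)2^{-10L}\le2^{-7L}.\tag{1}$$

For a fixed $(x,y)$ and a state $\omega$ of $\mathcal P$, let $h(\omega)$ be the largest probability, over suppliers, that $\mathcal P$ errs when continued from $\omega$ with correctly distributed answers.

**Lemma 6.4** *In the reference run, condition on $(x,y)$ and on the entire past at the start of a call to* `Run`$(j)$*. Let $A$ be its output, and let $\omega,\omega'$ be the states of $\mathcal P$ before and after the call.*

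*(i) For every bounded function $\xi(c,v)$ that vanishes for $c\le j$,*
$$\mathbb E\prod_{(c,v,s)\in A}(1+s\,\xi(c,v))=1.$$

*(ii) $\mathbb E\big[h(\omega')\prod_{c>j}W_c\big]\le h(\omega)$.*

*Both statements also hold for the concatenation of a bounded number of consecutive calls, if the decision to make each call precedes it. In particular, they hold for level $j+1$ proposals.*

**Proof** The claim about concatenations follows from the one-call statements by successive conditioning. We prove the one-call statements by induction.

For $j=0$, (i) holds because $s$ is fair. For (ii), the average of $1+s\,v_c\cdot x$ over $c$ is $1+s\,w\cdot x$. This factor reweights the fair sign to the correct answer to the request, so (ii) follows from the definition of $h$.

Let $j\ge1$, and let $\xi$ vanish for $c\le j$. Define $\xi'$ to agree with $\xi$, except that $\xi'(j,v)=v\cdot x$. By induction, each trial satisfies, given its past,
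$$\mathbb E\Big[\mathbf 1_{\rm accept}\prod(1+s\xi)\Big]=\frac1{1+\eta}\,\mathbb E\prod(1+s\xi')=\frac1{1+\eta}.$$
Taking $\xi=0$ shows that each trial succeeds with probability exactly $1/(1+\eta)$. The expected number of trials is therefore $1+\eta$, and summing over the trials proves (i).

Every trial starts from $\omega$. By induction, it satisfies
$$\mathbb E\Big[\mathbf 1_{\rm accept}\,h(\omega')\prod_{c>j}W_c\Big]=\frac1{1+\eta}\,\mathbb E\Big[h(\omega')\prod_{c\ge j}W_c\Big]\le\frac{h(\omega)}{1+\eta},$$
where $\omega'$ is the state at the end of the trial. Summing over the trials proves (ii). ■

Fix a scale $c>j$ and a vector $e$. In (i), take $\xi=\lambda\,v\cdot e$ on scale $c$ and zero elsewhere. The coefficient of $\lambda^2$ must vanish, so $\mathbb E(\sum s\,v\cdot e)^2=\mathbb E\sum(v\cdot e)^2$. Taking $e=x$, and also summing over an orthonormal basis, we obtain for all segments covered by the lemma
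$$\mathbb E Z_c^2=\mathbb E Q_c,\qquad \mathbb E\sigma_c^2=2\,\mathbb E Q_c,\qquad \mathbb E G_c\le2\theta^2\,\mathbb E|A|.\tag{2}$$

### 6.4. Proof of Theorem 6.1

All quantities refer to the reference run unless stated otherwise. Let $A^*$ be the concatenation of the outputs of `Run`$(J)$. It comes from at most $n+1$ calls and has length at most $n+2^J$.

**Discarded work:** Attach a nonnegative charge to each call of `Run`$(0)$, determined when that call ends. Each output of `Run`$(j-1)$ lies in exactly one level $j$ proposal, and that proposal is accepted with conditional probability at least $1-2\eta$. Since $(1-2\eta)^J\ge1/2$, the expected total charge is at most twice the expected charge of $A^*$. In expectation, therefore:

- there are at most $2(n+2^J)$ calls to `Run`$(0)$;
- there are at most $2n$ non-dummy requests;
- the anchor steps cost at most $2n$.

By (1), the real run has at most $2n+1$ non-dummy requests in expectation.

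**Total signal at each scale:** Let $\bar Q_c$ be the sum of $(v\cdot x)^2$ over all scale $c$ triples ever generated, including discarded ones. We bound the part generated before the two runs separate by the corresponding sum over the whole real run, where Lemma 6.2(a) applies. After they separate, only scale $1$ contributes, by at most $\theta^2$ per non-dummy request. Hence
$$\mathbb E\bar Q_c\le30\,n\,2^{-c}\theta^2\qquad(1\le c\le L).\tag{3}$$

**Algorithm correctness:** Let $F$ be the event that the reference run errs. Applying Lemma 6.4(ii) to $A^*$, and then Lemma 6.1, gives
$$\mathbb E[\mathbf 1_F\,W_L(A^*)]\le\mathrm{err}_S(T^*)+3\epsilon .$$
Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $1-W_L\le|Z_L|+Q_L$. By (2) and (3),
$$\mathbb EZ_L^2=\mathbb EQ_L\le30\,n\,2^{-L}\theta^2\le\epsilon^2 .$$
Therefore
$$\Pr[F]\le\mathrm{err}_S(T^*)+5\epsilon.\tag{4}$$

**Cost:** Let $m_j$ be the number of level $j$ proposals, let $m_0$ be the number of calls to `Run`$(0)$, and let $t_j$ be the number of level $j$ checks that stop. There are $2m_j-t_j$ calls to `Run`$(j-1)$, so $2m_j-t_j\le m_{j-1}$. It follows that
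$$2^jm_j\le m_0+\sum_{i=1}^j2^{i-1}t_i.\tag{5}$$

A check stops only if some $\sigma_c$ exceeds $8\theta$ or some sampled vector has $|g\cdot x|>\theta$. By Markov's inequality, a level $i$ check stops with conditional probability at most $4R\theta^{-2}\sum_{c=i}^J\sigma_c^2$. The outputs of different calls to `Run`$(i-1)$ are disjoint. So (2) and (3) give
$$\mathbb Et_i\le8R\theta^{-2}\sum_{c\ge i}\mathbb E\bar Q_c\le480\,Rn\,2^{-i}.$$
Substituting in (5) yields $\mathbb E[2^jm_j]=O(L^22^L)$.

By Lemma 6.3(c) and (2), the check and test of a level $j$ proposal have expected cost at most $2^j(L/\epsilon)^{O(1)}$, given the past at the start of the proposal. Sum over proposals and levels, and add the anchor steps. The expected cost incurred until the two runs separate or finish is at most $2^L(L/\epsilon)^{O(1)}$. Choose $C_1$ so that this is at most $\epsilon B$.

The guide agrees with the reference run unless a fault occurs, a list is too long, or this cost exceeds $B$. Each of these events has probability at most $\epsilon$. By (4), the guide errs with probability at most $\mathrm{err}_S(T^*)+8\epsilon$.

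Now apply Lemma 4.1 with depth limit $B$, and rescale $\epsilon$. Both $B$ and $\log M^{O(B)}=O(BL)$ are at most $D(\epsilon^{-1}\log2D)^{O(1)}$. ■

### 6.5. Logistic splits

The proof used $T^*$ only through Lemma 6.1. A *logistic tree* branches at each node with probability $1/(1+e^{-w\cdot x-b})$. Appendix B also proves Lemma 6.1 for such trees, which gives the following result.

**Theorem 6.2** *Theorem 6.1 remains true when $\mathrm{opt}_D$ is replaced by the infimum error of logistic trees of depth at most $D$ with $\|w\|\le\beta$ and arbitrary biases, provided that $D$ is replaced by $D\lceil1+\beta\rceil^2$ in the bound $H$. The output is still a stochastic linear tree.*

## 7. Conclusion

Randomized routing was introduced to make one split tractable. We have shown that, at fixed accuracy and with a polylogarithmic increase in depth, it also makes the whole tree learnable in almost polynomial time, under every distribution on labeled unit vectors.

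Two questions remain open. The first is whether the logarithmic factors can be removed, giving time $\mathrm{poly}(d)2^{O(D)}$ at fixed accuracy. The second is whether the exponent $D^2$ of Theorem 5.1 can be reduced when the depth may not increase at all.

## References

M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 2008.

N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.

B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. In *STOC*, 2010.

G. Blanc, J. Lange, and L.-Y. Tan. Learning stochastic decision trees. In *ICALP*, 2021.

G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *J. ACM*, 2022.

M. Braverman and J. Mao. Simulating noisy channel interaction. In *ITCS*, 2015.

M. Cattaneo, R. Chandak, and J. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. arXiv:2210.14429, 2022.

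A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.

M. Jordan and R. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 1994.

T. Jurgenson and Y. Mansour. Learning decision trees with stochastic linear classifiers. In *ALT*, PMLR 83, 2018.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *J. Comput. Syst. Sci.*, 1999.

C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023.

M. Norouzi, M. Collins, M. Johnson, D. Fleet, and P. Kohli. Efficient non-greedy optimization of decision trees. In *NIPS*, 2015.

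S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

N. Verma, S. Kpotufe, and S. Dasgupta. Which spatial partition trees are adaptive to intrinsic dimension? In *UAI*, 2009.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## Appendix A. From guides to learning

**Proof of Lemma 4.1** Fix all the pools in the recursion and all the guide's coins. The guide then describes one of the trees over which `Grow` minimizes, possibly with worse leaf labels. So the expected sample error of the output is at most $\mathrm{err}_S(T^*)+\epsilon$.

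By Markov's inequality, one execution has sample error at most $\mathrm{err}_S(T^*)+2\epsilon$ with probability at least $\epsilon/2$. The best of $O(\epsilon^{-1}\log(1/\delta))$ executions achieves this with probability $1-\delta/2$.

For generalization, let $\Psi(x)=((1,x)/\sqrt2)^{\otimes H}$, which is a unit vector. Pad a tree to depth $H$ with zero gates. Since
$$\frac{1+s\,w\cdot x}2=\Big\langle\frac{(1,sw)}{\sqrt2},\frac{(1,x)}{\sqrt2}\Big\rangle,$$
the probability of reaching any given leaf is a linear functional of $\Psi(x)$ of norm at most one. Consequently,
$$\mathrm{err}(T)=\tfrac12+\big\langle\Theta_T,\ \mathbb E[(1-2y)\Psi(x)]\big\rangle\qquad\text{with }\|\Theta_T\|\le2^H .$$

The empirical mean of $N$ independent unit vectors is at expected distance at most $N^{-1/2}$ from its expectation. By McDiarmid's inequality, the distance is $O(\sqrt{\log(1/\delta)/N})$ with probability $1-\delta/4$. For the stated sample size, all trees of depth at most $H$ then satisfy $|\mathrm{err}-\mathrm{err}_S|\le\epsilon$. Hoeffding's inequality gives the same for $T^*$ with probability $1-\delta/4$. Adding the bounds proves the lemma. ■

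## Appendix B. Reduction to weak gates

We use the following consequence of Hoeffding's inequality. For any vector $g$ and any fixed constant accuracy, $O(1+R\|g\|^2L^2/\theta^2)$ requests in the direction of $g$ give an unbiased estimate of $g\cdot x$ that has this accuracy except with probability $2^{-R}$. The estimate has absolute value at most $\|g\|L/\theta$.

### B.1. Stochastic linear trees

**Proof of Lemma 6.1** The program walks down $T^*$, simulating one gate at a time. A gate $w$ is a mixture of a fair sign and the gate $w/\|w\|$, so we may assume $\|w\|=1$.

Estimate $w\cdot x$ to within $1/10$. If the estimate is negative, simulate $-w$ instead and negate the result. Unless this estimate fails, the probability of the sign $-1$ is now
$$p=\frac{1-w\cdot x}2=\frac{\|w-x\|^2}4\le0.55 .$$

Let $K=\lceil\log_2(D/\epsilon)\rceil$. Stage $k=0,1,\dots,K-1$ aims to return $-1$ with probability $q=2^kp$, under the invariant $q\le0.7$.

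The stage asks for an anchor $a$ in the cap $\|a-w\|^2\le2^{2-k}$. Under the invariant, this cap contains $x$. Write
$$q=2^k\,\frac{1-a\cdot x}2+2^{k-1}(a-w)\cdot x .$$
The gate $a$ returns $-1$ with probability $\|a-x\|^2/4\le2^{2-k}$. By Bernstein's inequality, $O(R2^k)$ applications estimate the first term to within $1/40$, except with probability $2^{-R}$. The second term is the inner product of $x$ with a vector of norm at most $2^{k/2}$, so $O(R2^kL^2/\theta^2)$ requests estimate it equally well.

In this way, obtain two independent unbiased estimates $X,X'$ of $q$ from the same anchor. Then proceed as follows.

- If $X\ge0.3$, return $-1$ with probability $X'$ clipped to $[0,1]$, and return $+1$ otherwise.
- If $X<0.3$, toss a fair coin to choose between returning $+1$ and entering stage $k+1$.

On entering stage $K$, return $+1$.

Suppose $|X-q|\le1/20$. In the first case $q\in[0.25,0.7]$, so clipping affects $X'$ only when that estimate fails. In the second case $2q<0.7$, so the invariant is preserved.

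Let $e_k$ be the worst total variation error from stage $k$ onward, under the invariant. We have shown that
$$e_k\le O(2^{K-R}L/\theta)+e_{k+1}/2,\qquad e_K\le1 .$$
Including the initial estimate, one gate is simulated with error at most $2\epsilon/D$. The whole tree is therefore simulated with error at most $2\epsilon$.

Stage $k$ is entered with probability at most $2^{-k}$ and costs $2^kL^{O(1)}$. So the expected total cost is $DL^{O(1)}$. Halt with output $0$ before the cost would exceed $1/\epsilon$ times this bound. This adds at most $\epsilon$ to the error. ■

### B.2. Logistic trees

**Proof of Theorem 6.2** Use the parameters of Section 6 with $D\lceil1+\beta\rceil^2$ in place of $D$, and let $T^*$ be a logistic tree within $\epsilon$ of the infimum. We simulate a node with branch probability $\phi(\ell)$, where $\phi(t)=e^t/(1+e^t)$ and $\ell=w\cdot x+b$, using only requests.

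Obtain an estimate $\ell_0$ of $\ell$ to within $1/16$. Exchanging the children if necessary, assume $\ell_0\le0$. For complex $|t|\le1$, we have $|1+e^{\ell_0+t}|\ge1$, and hence $|\phi(\ell_0+t)|\le6\phi(\ell_0)$. By Cauchy's estimate, the Taylor coefficients of $\phi$ at $\ell_0$ satisfy $|a_k|\le6a_0$, where $a_0\le1/2$.

Take $R$ further independent unbiased estimates of $\ell-\ell_0$, each with accuracy $1/16$, and clip them to $[-1/8,1/8]$. Call the results $Y_1,\dots,Y_R$. Branch with probability
$$\sum_{k=0}^Ra_kY_1\cdots Y_k\ \in\ [a_0/7,\,13a_0/7]\subseteq[0,1].$$
Estimation failures, clipping and truncation together make the mean of this probability differ from $\phi(\ell)$ by at most $(1+\beta)L^{O(1)}2^{-R}\le\epsilon/D$. A node uses $(1+\beta)^2L^{O(1)}$ requests. So the conclusion of Lemma 6.1 holds, and the rest of Section 6 is unchanged. ■

## Appendix C. Implementing checks and tests

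This appendix proves Lemma 6.3. Each procedure makes $O(L^2)$ moves, and each move has $k,r=O(R4^L)$. Rounding therefore changes the outcome of a procedure with probability at most $L^{O(1)}2^{4L}/M\le2^{-11L}$. We analyze the unrounded gates.

### C.1. `Check`

To estimate $g\cdot x$, let $\rho=\max(\|g\|,\theta)$, which is at most $2^L\theta$. Apply Lemma 5.1 to $w=g/(2\rho)$, with $\kappa=1/2$ and $t=\lceil128\rho^2/\theta^2\rceil$. By Pinsker's inequality, the resulting gate satisfies $|(u-w)\cdot x|\le\theta/(8\rho)$, except with probability $t/M$.

Apply $u$ a total of $O(R\rho^2/\theta^2)$ times, and multiply the average sign by $2\rho$. The result is within $\theta$ of $g\cdot x$, except with probability $t/M+2^{-R}$. The move costs $O(R(1+\|g\|^2/\theta^2))$.

For a uniformly random subset of the scale $c$ triples, $g\cdot x$ equals $Z_c$ plus a sum of the numbers $v\cdot x$ with independent random signs. Its second moment is $\sigma_c^2$, and its fourth moment is at most $3\sigma_c^4$. The Paley–Zygmund inequality gives
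$$\Pr[|g\cdot x|>\sigma_c/2]\ge3/16\qquad\text{when }\sigma_c>0 .$$
If $\sigma_c>8\theta$, then some subset has $|g\cdot x|>4\theta$, except with probability $(13/16)^{4R}\le2^{-R}$. An accurate estimate for that subset makes the check stop. A union bound proves (a).

If each triple is included independently with a common probability, the sum of $sv$ over the included triples has expected squared norm at most $G_c$. This proves (c) for checks.

### C.2. `Test`

Let $\zeta_i=s_iv_i\cdot x$ run over the scale $j$ triples, and put $\sigma=10L\theta$. Then $W_j=\sum_{k\ge0}e_k$, where $e_k$ is the $k$th elementary symmetric polynomial of the $\zeta_i$. Since $Z_j-Q_j\le\ln W_j\le Z_j$, we have $|W_j-1|\le\eta$ once $C_0$ is large.

**The procedure:** For each $k=1,\dots,R$, color the triples independently and uniformly with $k$ colors. For each color $l$, let $g$ be the sum of $s_iv_i$ over that color, and let $\rho=\max(\|g\|,\theta)$. Apply the gate $g/\rho$ a total of $\lceil\rho^2/\theta^2\rceil$ times, and let $Y_{k,l}$ be $\rho$ times the average sign. Put
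$$X=1+\sum_{k=1}^R\frac{k^k}{k!}\prod_{l=1}^kY_{k,l}.$$
Clip $X$ to $[1-\eta,1+\eta]$, divide by $1+\eta$, and accept with the resulting probability.

**Cost:** The lists only grow. So $g$ is the difference of a vector in the span of $E_j$ and a vector in the span of $E_{j-1}$, where the lists are taken at the start of the test and $E_0$ is empty. Both vectors have norm at most $2^j\theta$.

Thus $g/\rho$ is a combination of at most $2^{j+1}L/\epsilon$ dictionary vectors, with coefficients of absolute value at most $2^j\le M$. Together with $\mathbb E\|g\|^2\le G_j$, this proves (c) for tests.

**Correctness:** Given $x$ and the colorings, the $Y_{k,l}$ are independent unbiased estimates of the color sums. An ordered $k$-tuple of distinct indices receives the colors $1,\dots,k$ in order with probability $k^{-k}$. Therefore
$$\mathbb EX=\sum_{k=0}^Re_k .$$

We first bound the truncation error. For complex $t$ with $|t|=2$, the inequality $|1+u|^2\le\exp(2\,\mathrm{Re}\,u+|u|^2)$ gives
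$$\Big|\prod_i(1+t\zeta_i)\Big|\le\exp(2|Z_j|+2Q_j)\le2 .$$
By Cauchy's estimate, $|e_k|\le2^{1-k}$. Hence $|\mathbb EX-W_j|\le2^{1-R}$.

It remains to bound the effect of clipping. Each $Y_{k,l}$ is the sum of three terms: the mean $Z_j/k$, the fluctuation of the coloring, and the sampling error. By Hoeffding's lemma, the last two are sub-Gaussian with parameters at most $\sqrt{Q_j}$ and $\theta$. So $\|Y_{k,l}\|_q\le C'\sigma\sqrt q$ for all $q\ge1$, where $\|\cdot\|_q$ is the $L^q$ norm and $C'$ is absolute.

Hölder's inequality and $k^k/k!\le e^k$ now give
$$\|X-1\|_R\le\sum_{k=1}^Re^k\prod_{l=1}^k\|Y_{k,l}\|_{kR}\le\sum_{k\ge1}(eC'\sigma R)^k\le\eta/2 .$$
The last step holds for a large enough $C_0$, because $\sigma R=200/(C_0L)$. Clipping therefore changes the mean of $X$ by at most
$$\mathbb E|X-1|^R/\eta^{R-1}\le2^{-R}.$$
Adding the errors from truncation, clipping and rounding proves (b). ■

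## Appendix D. The output must have exponential size

**Lemma D.1** *For every sufficiently large $D$, there is a distribution in dimension $D+1$ with $\mathrm{opt}_D\le0.02$ on which every stochastic linear tree of error at most $0.4$ has $2^{\Omega(D)}$ nodes.*

**Proof** Let $\gamma=3/\sqrt D\le1/4$. Let $y$ be uniform, and let $u$ be an independent uniform unit vector in $\mathbb R^D$. Put
$$x=\big(\gamma(2y-1),\ \sqrt{1-\gamma^2}\,u\big).$$
The majority of $D$ applications of the first coordinate gate errs with probability at most $e^{-9/2}<0.02$.

Consider any tree with $s$ nodes. By concentration on the sphere, with probability at least $1-2se^{-D/32}$ over $u$, all its branch probabilities lie in $[1/4,3/4]$ under both labels. Fix such a $u$.

The branch probabilities under the two labels differ by at most $\gamma$. So each step contributes relative entropy at most $16\gamma^2/3=48/D$. For $m=\lfloor D/2400\rfloor$, the two laws of the first $m$ steps are therefore within $0.1$ in total variation.

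A path is longer than $m$ with probability at most $s(3/4)^m$. The error of the tree is thus at least
$$0.45-s(3/4)^m-2se^{-D/32},$$
which exceeds $0.4$ unless $s=2^{\Omega(D)}$. ■
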